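# ROBUSTNESS AGAINST EVASION ATTACK ON CATEGORICAL INPUTS: COUNTEREXAMPLES AND SHORT PROOFS OF CORRECTED BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bao et al. (2022) state two main results on classifiers with categorical inputs. One bounds the adversarial risk from below by mutual information. The other derives weak submodularity of robustness assessment from smoothness. We show that both are false as stated, so neither has a proof at its stated strength. We then give short, self-contained proofs of corrected versions. The risk bound holds once one information term is replaced, and it follows from a single use of Jensen's inequality. The classwise submodularity constants hold under an ascent condition that the original proof uses but the statement omits, and they follow from a single algebraic identity. With three or more classes, the untargeted margin loses a further factor of two, which is sharp. Running greedy search once per wrong class avoids this loss.

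## 1 INTRODUCTION

An evasion attack on categorical data changes a few attributes of an input in order to change the predicted class. Its effect is measured as follows.

**Definition 1** *Let $(x,y)\sim\mu$, where $x$ ranges over a finite set and $y$ over $K\ge2$ classes. Let $f$ be trained deterministically on an independent sample $S\sim\mu^N$. An attack is a random variable $\hat x$ that differs from $x$ in at most $\varepsilon$ attributes. It may depend on $(x,y,S)$. The adversarial risk, averaged over $(x,y)$ and $S$, is*

$$\mathcal R^{adv}_\varepsilon=\mathbb E\max_{|\mathrm{diff}(x,u)|\le\varepsilon}\mathbf 1\{f(u)\ne y\}.$$

Bao et al. (2022) answer two questions affirmatively, in their Theorem 1 and their Theorems 2 and 3 respectively.

- **Q1** Does a large mutual information between $f$ and $S$ force a large adversarial risk?
- **Q2** Does smoothness of $f$ make robustness assessment weakly submodular, and hence approximable by greedy search?

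Either answer could be called their main theorem, so we treat both. Our statements about their work, including its numbering, refer to the anonymous review version.

**First**, we correct the risk bound (Theorem 1). The relevant quantity is the information about $S$ carried by the *attacked input*. The proof uses only Jensen's inequality and the chain rule.

**Second**, we correct the submodularity bound and the greedy guarantee (Theorems 2 and 3). One computation covers both signs of curvature, for increasing and decreasing objectives.

**Third**, we show in Section 4 that these corrections are needed. We therefore prove the corrected statements only, and make no claim to prove the original ones.

## 2 RELATED WORK

The closest valid risk bound is Theorem 3.4 of Zhu et al. (2020), which treats a fixed representation and uniform labels using Fano's inequality and data processing. Bao et al. (2022) bring in the training set. Their argument combines Fano's inequality, two data-processing steps and an auxiliary lemma. Ours is the standard variational proof of Fano's inequality, applied conditionally on $S$. Neither that technique nor the constant $\log(2-1/K)$ is new; see Chen et al. (2016) and Gerchinovitz et al. (2017, Eq. 11).

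Lei et al. (2019) and Wang et al. (2020) study discrete attacks through submodularity. The submodularity ratio is due to Das & Kempe (2011), who extended the greedy analysis of Nemhauser et al. (1978). Our proof of Theorem 3 is their recursion. Elenberg et al. (2018) bound the ratio by first-order expansions of its numerator and denominator. Bao et al. adapt that idea with separate estimates for each sign of the remainder and each scenario. We keep the expansions and merge the cases. The non-monotone definition and the rule for sums that we use appear in Santiago & Yoshida (2020, Definition 1.1 and Proposition 1.7).

The submodularity claim is restated by Orsini et al. (2022, Theorem 1), and our counterexamples apply to that statement too. We know of no earlier correction.

## 3 CORRECTED ROBUSTNESS CHARACTERIZATION AND ASSESSMENT

### 3.1 Information-theoretic Bound on the Adversarial Risk

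Put $\eta_x=\sup_{\hat x}\,[I(x;y,S)-I(\hat x;y,S)]$. The joint laws of attacks form a compact set on which mutual information is continuous, so some attack $x^*$ attains the supremum. Theorem 1 of Bao et al. asserts that

$$\mathcal R^{adv}_\varepsilon\ge1-\frac{2I(x;y,S)-2\eta_x-I(f;S)/2+\mathrm{const}}{\log K}.\tag{1}$$

Section 4.1 refutes Eq.1. The following holds in its place.

**Theorem 1** *Let $c=\log(2K-1)-H(y)$. Every attack $\hat x$ satisfies*

$$(1-\mathcal R^{adv}_\varepsilon)\log K\le I(\hat x;y,S)-I(\hat x;S)+c.\tag{2}$$

*In particular,*

$$\mathcal R^{adv}_\varepsilon\ge1-\frac{I(x;y,S)-\eta_x-I(x^*;S)+c}{\log K}.\tag{3}$$

The proof is in Appendix A. The labels may have any distribution. For uniform labels, $c=\log(2-1/K)<\log2$.

Both $I(x;y,S)-\eta_x=I(x^*;y,S)$ and $I(x^*;S)$ are nonnegative. Hence Eq.3 implies Eq.1 with $I(x^*;S)$ in place of $I(f;S)$ and $\mathrm{const}=c$, and it improves the coefficients $2$ and $1/2$ to $1$. It also implies Eq.1 unchanged whenever $I(f;S)\le2I(x^*;y,S)+2I(x^*;S)$.

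### 3.2 Robustness as a Set Function

As in Appendix C of Bao et al., an edit flips one of $n$ binary indicators. We place the clean input at $0\in\mathbb R^n$ and identify a set $l$ of edits with its indicator vector. The scores $f_1,\dots,f_K$ are differentiable and form a probability vector on the cube. Class $K$ is the true class. Define the signed scores, the targeted margins and the untargeted margin by

$$h_k=f_k\ \ (k<K),\qquad h_K=-f_K,\qquad d_k=h_k+h_K\ \ (k<K),\qquad m_f=\max_{k<K}d_k.$$

The pessimistic assessment maximizes $m_f(l)$ over $|l|\le\zeta$, where $1\le\zeta\le n$ is an integer.

A *step* is a pair $(l,\nu)$ of disjoint sets with $1\le|\nu|\le\zeta$. Fix a nonempty family $\Omega$ of steps that contains $(l,\{j\})$ whenever $(l,\nu)\in\Omega$ and $j\in\nu$. The summed individual gain and the joint gain of a function $h$ on a step are

$$U_h=\sum_{j\in\nu}\big[h(l\cup\{j\})-h(l)\big],\qquad V_h=h(l\cup\nu)-h(l).$$

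A non-decreasing $h$ has *submodularity ratio at least $\gamma$* if $U_h\ge\gamma V_h$ on $\Omega$. For differentiable $h$, write

$$G=\|\nabla h(l)_\nu\|_2,\qquad r=V_h-\sum_{j\in\nu}\partial_jh(l).$$

**Definition 2 (Smoothness)** *The function $h$ has remainder bounds $(\alpha_1,\beta_1,\alpha_\zeta,\beta_\zeta)$ if $\alpha_\zeta\le 2r/|\nu|\le\beta_\zeta$ on all steps of $\Omega$, and $\alpha_1\le2r\le\beta_1$ on those with $|\nu|=1$.*

The $(m,M)$-smoothness of Bao et al. requires $m\le2|r|/|\nu|\le M$, where we take $m\ge0$. It gives $[\alpha,\beta]=[m,M]$ for nonnegative remainders, $[-M,-m]$ for nonpositive remainders, and $[-M,M]$ for mixed signs.

Their Theorem 2 asserts that the pessimistic assessment has ratio at least $\min_k\gamma_k$. With $G$, $m$ and $M$ taken for $h_k$, the constants are

$$\gamma_k=\frac{G+m_1\zeta/2}{G+M_\zeta\zeta/2}\quad(r\ge0),\qquad\gamma_k=\frac{2m_\zeta}{G^2}\Big(G-\frac{M_1\zeta}2\Big)\quad(r\le0,\ G>0).\tag{4}$$

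We evaluate $G$ at the start of the step and use the subscript $1$ for all single-edit steps, as their Eq.27–29 do. The counterexamples do not depend on these conventions.

Their proof also uses the following hypothesis, which their statement omits.

**Definition 3 (Ascent)** *The function $h$ is ascending if, on every step of $\Omega$, $V_h\ge0$ and $\partial_jh(l)\ge0$ for all $j\in\nu$.*

Their set functions take a maximum over the subsets of $l$. This has no effect when the $h_k$ are non-decreasing, as they are in the results and examples below.

### 3.3 Weak Submodularity and Greedy Search

On a given step, let

$$\rho(\alpha,\beta)=\frac{2G+\alpha\zeta}{2G+\beta\zeta}\quad\text{if }2G+\alpha\zeta>0,\qquad\rho(\alpha,\beta)=0\quad\text{otherwise}.$$

**Theorem 2** *Suppose that each $h_k$ is ascending and has remainder bounds as in Definition 2.*

*(a) For each $h=h_k$, on every step of $\Omega$,*

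$$U_h\ge\rho(\alpha_1,\beta_\zeta)\,V_h,\qquad V_h\ge\rho(\alpha_\zeta,\beta_1)\,U_h.\tag{5}$$

*In both cases of Eq.4, $\rho(\alpha_1,\beta_\zeta)\ge\gamma_k$.*

*(b) Let $\gamma$ be the minimum of $\rho(\alpha_1,\beta_\zeta)$ over all classes and steps. Each $d_k$ has submodularity ratio at least $\gamma$. The margin $m_f$ has ratio at least $\gamma$ if $K=2$, and at least $\gamma/2$ for every $K$.*

The second inequality of Eq.5 concerns the decreasing functions $g=-h_k$ used in the optimistic assessment. For $\rho=\rho(\alpha_\zeta,\beta_1)>0$ it says that $U_g\ge\min\{\rho V_g,V_g/\rho\}$, which is the weak submodularity inequality of Santiago & Yoshida. For nonnegative remainders of $h_k$, this $\rho$ is the constant that Bao et al. derive after their Eq.35.

Greedy search on a function starts from $\emptyset$ and adds an edit of largest gain $\zeta$ times. Under ascent, greedy search on $m_f$ is their FSGS algorithm run to the full budget.

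**Theorem 3** *In the setting of Theorem 2, let $\Omega$ contain all steps with $|l|\le\zeta$, and let $l^*$ maximize $m_f$ over $|l|\le\zeta$. Run greedy search on each $d_k$, and let $l$ be the output with the largest $m_f$. Then*

$$1+m_f(l)\ge(1-e^{-\gamma})\big(1+m_f(l^*)\big).\tag{6}$$

*FSGS satisfies Eq.6 if $K=2$, and satisfies it with $\gamma/2$ in place of $\gamma$ for every $K$.*

Both proofs are in Appendix B. For nonpositive margins, Eq.6 is Eq.36 of Bao et al. Their Theorem 3 prints its rearrangement with a sign error, as

$$|m_f(l)|+e^{-\gamma}\le(1-e^{-\gamma})|m_f(l^*)|,$$

which fails whenever $l=l^*$. The sign is correct in Orsini et al. (2022, Eq.7).

We do not establish the upper bounds in Eq.8 of Bao et al., or their guarantees for RandGS and OMPGS.

## 4 COUNTEREXAMPLE STUDY

The scores in Sections 4.2 and 4.3 are polynomials. A smooth cutoff outside a neighborhood of the cube makes them globally Lipschitz and changes none of the computations.

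### 4.1 Robustness vs Dependence on the Training Set

Let $K=2$ and $\varepsilon=1$. Let $y$ be a uniform bit and $x=(y,y,y)$. From the training labels, form $\theta=\sum_{i=1}^N2^{-i}y_i$. The classifier gives score $(3+\theta)/4$ to the majority bit of its input.

One edit cannot change the majority, so $\mathcal R^{adv}_\varepsilon=0$ and every attack $\hat x$ determines $y$. Therefore $I(\hat x;y,S)\ge\log2=I(x;y,S)$, and $\eta_x=0$.

The classifier is a one-to-one function of the $N$ training labels, so $I(f;S)=N\log2$. The same is true of the single score $f_y(x)$. Eq.1 now reads

$$0\ge\frac N2-1-\frac{\mathrm{const}}{\log2}.$$

With Fano's constant $\log 2$, this fails at $N=5$. For large $N$, **it fails for any constant, even one depending on $\mu$, $K$ and $\varepsilon$**.

Restricting $f$ to hard labels does not rescue Eq.1. Add category values $v_1,\dots,v_N$ of probability zero. Let $f$ return a bit whenever that bit occurs at least twice in the input, return $y_i$ on $(v_i,v_i,v_i)$, and return $0$ elsewhere. The risk and all terms of Eq.1 are unchanged.

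### 4.2 Smoothness without Ascent

Let $K=n=\zeta=2$ and

$$f_1(z)=\tfrac14+\tfrac12\big(z_1^2+z_2^2+z_1z_2-z_1-z_2\big),\qquad f_2=1-f_1.$$

For a displacement $u$ from any point, both signed scores have remainder $(u_1^2+u_2^2+u_1u_2)/2$. This lies between $\|u\|_2^2/4$ and $3\|u\|_2^2/4$. We may thus take $m=1/2$ and $M=3/2$, and Eq.4 promises a ratio of at least $1/3$ for every value of $G$.

However, $m_f=-1/2$ at $\emptyset$, $\{1\}$ and $\{2\}$, while $m_f(\{1,2\})=1/2$. On the step $(\emptyset,\{1,2\})$ we get $U_{m_f}=0$ and $V_{m_f}=1$. **The submodularity ratio is zero.**

### 4.3 Ascent with Three Classes

Let $\zeta\ge2$, $n=2\zeta$, $\delta=1/\zeta$ and $\tau=1/(6\zeta+15)$. Write $p$ for the sum of the first $\zeta$ coordinates and $q$ for the sum of the rest. Set

$$f_1=\tau\big(2+(1+\delta)p+\delta\|z\|_2^2\big),\qquad f_2=\tau\big(2q+\delta\|z\|_2^2\big),\qquad f_3=1-f_1-f_2.$$

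On the cube, $f_1+f_2\le\tau(3\zeta+7)<1/2$. So these scores are probabilities and all margins are negative.

Every signed score is ascending. Its remainder is a fixed positive multiple of the squared displacement, so $m=M$ and $\gamma=\gamma_1=\gamma_2=\gamma_3=1$. At the vertices,

$$\Phi(p,q):=\frac{1+m_f}{\tau}=2+(1+\delta)p+2q+3\delta(p+q)+\max\{2+(1+\delta)p,\ 2q\}.$$

In particular, $\Phi(0,0)=4$, $\Phi(0,1)=6+3\delta$ and $\Phi(0,\zeta)=4\zeta+5$. On the step from $\emptyset$ that adds the whole second block,

$$\frac{U_{m_f}}{V_{m_f}}=\frac{2\zeta+3}{4\zeta+1}<1.$$

Thus the claimed ratio $\min_k\gamma_k$ is wrong even under ascent. Letting $\zeta\to\infty$ shows that **the factor $1/2$ in Theorem 2 is sharp**.

The greedy guarantee also fails. At $(p,0)$, an edit in the first block increases $\Phi$ by $2+5\delta$, while one in the second block increases it by $2+3\delta$. FSGS therefore ends at $\Phi(\zeta,0)=2\zeta+9$. For $\zeta=15$,

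$$\frac{1+m_f(l)}{1+m_f(l^*)}\le\frac{39}{65}=0.6<1-e^{-1}.$$

So FSGS violates Eq.6. If an alert threshold $\Gamma$ is imposed, the choice $\Gamma=m_f(l^*)$ makes the problem feasible and prevents an early stop.

## 5 CONCLUSION

Dependence of a classifier on its training set does not force adversarial risk, and smoothness does not force a positive submodularity ratio. A risk bound of the proposed form does hold when the attacked input replaces the classifier in the information term. The proposed greedy guarantee holds under ascent when the wrong classes are attacked separately. Ascent is a strong hypothesis, and it must be checked before the guarantee is applied to a trained network.

## A PROOF FOR THEOREM 1

Let $\pi_k=P(y=k\mid\hat x,S)$. Let $w_k=K$ if $k=f(\hat x)$, and $w_k=1$ otherwise. The weights are functions of $(\hat x,S)$, so

$$\mathbb E[w_y/\pi_y\mid\hat x,S]=\sum_{k:\,\pi_k>0}w_k\le2K-1.$$

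By Jensen's inequality,

$$P(f(\hat x)=y)\log K+H(y\mid\hat x,S)=\mathbb E\log\frac{w_y}{\pi_y}\le\log(2K-1).$$

Definition 1 gives $P(f(\hat x)=y)\ge1-\mathcal R^{adv}_\varepsilon$. Since $y$ is independent of $S$, the chain rule gives

$$H(y\mid\hat x,S)=H(y)-I(\hat x;y\mid S)=H(y)-I(\hat x;y,S)+I(\hat x;S).$$

Substituting these two facts yields Eq.2. Taking $\hat x=x^*$ yields Eq.3. ∎

## B PROOFS FOR THE THEOREMS ON WEAK SUBMODULARITY

**Proof of Theorem 2(a).** Fix a step and put $s=|\nu|\le\zeta$. The gains $U_h$ and $V_h$ have the same linear part $A=\sum_{j\in\nu}\partial_jh(l)$. Its terms are nonnegative, so $A\ge G$.

Let $(X,Y,\alpha,\beta)$ be either $(U_h,V_h,\alpha_1,\beta_\zeta)$ or $(V_h,U_h,\alpha_\zeta,\beta_1)$. Definition 2 gives

$$X\ge A+\alpha s/2,\qquad Y\le A+\beta s/2.$$

Applied to any single-edit step, it also gives $\alpha\le\beta$. Hence $\rho=\rho(\alpha,\beta)\in[0,1]$.

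If $\rho=0$, the claim is $X\ge0$, which holds by ascent. Otherwise, the definition of $\rho$ rearranges to $(\rho\beta-\alpha)/2=(1-\rho)G/\zeta$, and so

$$X-\rho Y\ \ge\ (1-\rho)A-\frac{(\rho\beta-\alpha)s}{2}\ =\ (1-\rho)\Big(A-\frac s\zeta\,G\Big)\ \ge\ 0.$$

This proves Eq.5.

It remains to compare the constants. The first constant of Eq.4 equals $\rho(m_1,M_\zeta)$. The second is nonpositive if $G\le M_1\zeta/2$. Otherwise it is at most

$$\rho(-M_1,-m_\zeta)=\frac{G-M_1\zeta/2}{G-m_\zeta\zeta/2},$$

because $2m_\zeta(G-m_\zeta\zeta/2)\le2m_\zeta G-m_\zeta^2\le G^2$. ∎

**Proof of Theorem 2(b).** Adding the inequalities $U\ge\gamma V$ for $h_k$ and $h_K$ gives the same inequality for $d_k$. If $K=2$, then $m_f=d_1$.

For general $K$, every wrong-class score is non-decreasing on a step. The gain of $\max_{k<K}f_k$ therefore lies between $0$ and $\sum_{k<K}V_{f_k}$. This sum equals $V_{h_K}$, because the scores add up to one. Hence

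$$V_{h_K}\le V_{m_f}\le2V_{h_K}.$$

Using the left inequality on single edits and the right one on the whole step,

$$U_{m_f}\ge U_{h_K}\ge\gamma V_{h_K}\ge\tfrac\gamma2V_{m_f}.\qquad∎$$

**Proof of Theorem 3.** Let $g\ge-1$ be non-decreasing on $\Omega$ with ratio at least $\kappa\in[0,1]$. Let $l_t$ be its greedy set after $t$ rounds, and put $D_t=g(l^*)-g(l_t)$.

For $t<\zeta$, consider the step $(l_t,\,l^*\setminus l_t)$, reading $U_g=V_g=0$ if $l^*\subseteq l_t$. Monotonicity, the ratio bound and the greedy choice give, in that order,

$$\kappa D_t\le\kappa V_g\le U_g\le\zeta\,(D_t-D_{t+1}).$$

Thus $D_{t+1}\le(1-\kappa/\zeta)D_t$. Since $D_0\le1+g(l^*)$ and $1+g(l^*)\ge0$, we get $D_\zeta\le e^{-\kappa}(1+g(l^*))$. Equivalently,

$$1+g(l_\zeta)\ge(1-e^{-\kappa})\big(1+g(l^*)\big).$$

For FSGS, take $g=m_f$ and $\kappa$ from Theorem 2(b). For the classwise search, take $\kappa=\gamma$ and $g=d_k$, where $k$ satisfies $d_k(l^*)=m_f(l^*)$. Then $m_f(l)\ge m_f(l_\zeta)\ge d_k(l_\zeta)$, which gives Eq.6. ∎
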